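# Hardness via Hidden Proofs: Fitting Mixtures to Heterogeneous Data with Any Number of Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered federated learning explains heterogeneous agents by a bank of models, often fitted by expectation-maximization (EM). Existing guarantees typically need separated clusters or a warm start, and a common hope is that extra models remove this need. We prove that they do not, whichever algorithm is used. Consider nearly uniform mixtures of $k$ identity-covariance Gaussians with separation $(\log k)^{1/2-\eta}$, for any fixed $\eta>0$. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm can output a mixture of such Gaussians, *with any number of components*, within total variation distance $0.99$, or even $1-\exp(-(\log k)^{1-\eta})$. The result extends to outputs with arbitrary diagonal covariances and to federated linear regression. The exponent $1/2$ is sharp, and the same Gaussian mixtures are known to be learnable in polynomial time when the output need not be a mixture. At accuracy $1/k$, we prove NP-hardness and a conditional time lower bound of $k^{\Omega(\log k/\log\log k)}$. Our main tool is a probabilistically checkable proof of length $N^{1+\gamma}$ in which any $N^{1-\gamma}$ bits can be simulated without a witness.

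## 1 Introduction

Federated learning (FL) trains models on data held by many agents, and these agents rarely share one distribution. Clustered FL maintains a bank of models and lets each agent weight them by how well they explain its data. Chu et al. (2022) connect this approach to fairness. They measure unfairness by the spread of the agents' excess risks and reduce it with FOCUS, an EM method. Their fairness bounds concern the optimal bank, and their convergence theorems start each model near its own cluster. The approach therefore depends on being able to find a bank that fits the population.

Two lines of work suggest that this should be possible in general. First, over-parameterization helps: with more models than clusters, gradient EM converges from a random start on well-separated Gaussian mixtures (Zhou et al., 2025). Second, the density of a mixture can often be learned in polynomial time without separation (Diakonikolas & Kane, 2025; Cao et al., 2026), although these results do not promise a bank of models. This leaves a basic question. *If the data come exactly from $k$ clusters, can some efficient algorithm fit them, given as many models as it likes?* If separation is needed, *how much?*

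We show that fitting is intractable just below the separation at which efficient clustering is known. The clusters of our hard population are randomized proofs that a Boolean formula is satisfiable. Observation noise hides so much of each proof that the data can be generated without knowing any proof. The data nevertheless reveal that the clusters pass the verifier's local checks. A mixture that fits the data must pass these checks too, so some of its components are nearly valid proofs.

**Technical contributions.**

- We prove that even weak learning is hard for algorithms that output a mixture, with no limit on the number of components. This covers every initialization and every amount of over-parameterization of EM.
- For Gaussian mixtures, we locate the threshold for efficient fitting at separation $(\log k)^{1/2\pm o(1)}$. Below it, fitting a mixture is strictly harder than estimating its density.
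- At accuracy $1/k$, we prove NP-hardness and a quasi-polynomial lower bound, for both Gaussian mixtures and mixed linear regression.
- We give a self-contained construction of a zero-knowledge probabilistically checkable proof (PCP) with nearly linear length and nearly linear privacy.

## 2 Related work

**Clustered Federated Learning.** Ghosh et al. (2020) and Chu et al. (2022) prove convergence from an informative initialization. Su et al. (2022) remove this requirement for mixed regression by using anchor agents with $\tilde\Omega(k)$ samples. Our lower bounds give the learner all raw data, so they apply to every communication protocol.

**EM and Over-parameterization.** Jin et al. (2016) show that EM with fixed weights can fail with three components. Zhou et al. (2025) state the conjecture that over-parameterization gives global convergence, and prove it under strong separation. With free weights, population EM converges globally on the line (arXiv:2612.34252), while randomly initialized EM can fail in high dimension (Zhang et al., 2026). These results concern particular iterations. Ours excludes a general polynomial-time form of the conjecture, whatever iteration is used.

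**Learning Mixtures.** At separation $o(\sqrt{\log k})$, recovering the means needs superpolynomially many samples (Regev & Vijayaraghavan, 2017). This does not obstruct finding *some* mixture that fits. Diakonikolas & Kane (2020) find one in quasi-polynomial time. The computational lower bounds that we know concern non-spherical components (Diakonikolas et al., 2017; Bruna et al., 2021) or worst-case data sets (Tosh & Dasgupta, 2018). Our data are independent samples from a correctly specified spherical model.

**Zero-Knowledge Proofs.** Zero-knowledge PCPs were studied by Kilian et al. (1997), and Gur et al. (2025) obtain constant-query ones of polynomial length. Our application needs length and privacy that are both nearly linear. We build on several known ideas:

- algebraic PCPs and vanishing tests (Babai et al., 1991; Ben-Sasson & Sudan, 2008);
- testing of product codes (Ben-Sasson & Sudan, 2006; Viderman, 2015);
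- packed secret sharing (Franklin & Yung, 1992);
- the interpolation argument of Aaronson & Wigderson (2009), which also underlies the locally simulatable encodings of Gur et al.;
- the reduction from noisy leakage to probing (Duc et al., 2014).

Our masking by duals of product codes resembles subsystem product codes in quantum error correction. Ullman & Vadhan (2011) earlier used PCPs to force synthetic data to contain a certificate.

## 3 Clustered Federated Learning on Heterogeneous Data

We first define the learning task and then describe the reduction.

### 3.1 Mixture Learners

An agent has an unknown model $\mu\in\mathbb R^d$, and $P_\mu$ denotes the law of its data. We consider two settings.

- **Location.** The agent holds $z\sim\mathcal N(\mu,I_d)$.
- **Regression.** The agent holds $(X,y)$, where $X\in\mathbb R^{n\times d}$ has independent standard Gaussian entries and $y\sim\mathcal N(X\mu,I_n)$ given $X$. This is the linear model of Chu et al. with unit variances.

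For a distribution $G$ over models, called a *prior*, let $P_G=\int P_\mu\,dG(\mu)$. A *balanced $k$-population* is a prior with $k$ atoms whose weights lie in $[1/(2k),2/k]$.

**Definition 3.1 (Mixture learner).** A mixture learner receives $k$, $d$ and independent draws from $P_{G^*}$. It outputs a prior $\hat G$, described by a circuit that samples from it. It has accuracy $\varepsilon$ on $G^*$ if $\mathrm{TV}(P_{G^*},P_{\hat G})\le\varepsilon$ with probability at least $2/3$.

A weighted list of models is a special case. A circuit can also describe exponentially many models.

Learners are randomized Turing machines that read real numbers digit by digit. Our reductions use elementary functions, linear algebra and explicit univariate distributions. These can be computed or sampled with exponentially small error in time polynomial in the learner's, and we omit those errors.

### 3.2 Hard Populations via Hidden Proofs

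**Definition 3.2 (Hidden proof).** A $\gamma$-hidden proof system consists of a polynomial-time compiler and a polynomial-time simulator. For all large $N$, the compiler maps a 3-CNF $\varphi$ with at most $N$ variables and $N$ clauses to a 3-CNF $\psi$. The formula $\psi$ has $D\in[N,N^{1+\gamma}]$ variables and $|\psi|\le N^{1+\gamma}$ clauses, and each variable occurs in at most $N^\gamma$ clauses. With $\Gamma=N^{1-\gamma}$, we require:

1. **Gap.** If $\varphi$ is unsatisfiable, every assignment violates at least $\Gamma$ clauses of $\psi$.
2. **Hiding.** If $\varphi$ is satisfiable, there is a distribution $\mathcal D$ on satisfying assignments of $\psi$ such that the simulator, given $\varphi$ and any set of at most $\Gamma$ variables, samples their marginal under $\mathcal D$.

**Method Overview.** Encode truth values by $\pm1$. We may assume that no clause repeats a variable. Let $\sigma_{c,v}$ be the sign of variable $v$ in clause $c$, and for a real vector $\xi$ define

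$$\mathrm{pen}(\xi)=\sum_{c\in\psi}\prod_{v\in c}(1-\sigma_{c,v}\xi_v)^2 .$$

This penalty vanishes on satisfying assignments. It is at least the number of clauses violated by $\mathrm{sign}(\xi)$, so $\mathrm{pen}(\xi)<\Gamma$ proves that $\varphi$ is satisfiable.

The clusters will be assignments multiplied by a small amplitude $s$, with some extra coordinates that $\mathrm{pen}$ ignores. To control models of arbitrarily large norm, we apply the sine coordinatewise and use

$$f(\theta)=\mathrm{pen}(\sin\theta/\sin s).$$

> **Algorithm 1: Deciding satisfiability with a mixture learner**
>
> 1. Compile $\varphi$ into $\psi$.
> 2. Run the learner up to its time bound, generating its agents with the simulator (Lemma A.2).
> 3. Draw $k^2$ models $\theta$ from the returned prior. Accept if one has $f(\theta)\le3\Gamma/4$.

The algorithm never accepts an unsatisfiable formula, whatever the learner does.

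## 4 Theoretical Analysis

We first state the weak-learning lower bound, then the high-accuracy bounds, and finally the proof system behind both.

### 4.1 Hardness of Weak Learning

**Assumption 4.1 (Randomized Exponential Time Hypothesis, rETH).** For some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.

By the sparsification lemma (Impagliazzo et al., 2001), this excludes time $2^{o(N)}$ even when $N$ also bounds the number of clauses.

Let $\kappa=1$ in the location setting and $\kappa=\sqrt n$ in the regression setting.

**Assumption 4.2 (Nearly separable populations).** The prior $G^*$ is a balanced $k$-population in dimension $d\le(\log k)^{1+\eta}$, and its atoms satisfy

$$\kappa\|\mu_i\|\le\sqrt{\log k},\qquad \kappa\|\mu_i-\mu_j\|\ge(\log k)^{1/2-\eta}\quad(i\ne j).$$

**Theorem 4.3.** *Assume rETH and fix $\eta\in(0,1/2)$. In the location setting, and in the regression setting with $n=4d$, no mixture learner running in time $k^{O(1)}$ has accuracy*

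$$1-\exp\!\big(-(\log k)^{1-\eta}\big)$$

*on all populations satisfying Assumption 4.2.*

*Proof sketch.* We match the low-order marginals of a hidden proof using $k=2^{o(N)}$ atoms. At amplitude $s$, Gaussian noise can be simulated by revealing each coordinate with probability at most $s$. For small enough $s$, none of the learner's agents reveals more than the simulator can supply. This $s$ is still large enough for one agent's data to estimate $f(\theta)$ to within $\Gamma/8$. A prior that fits must therefore put noticeable mass on models of small penalty. The full proof is in Appendix A.2. ∎

**Corollary 4.4.** *In the location setting, with the dimension bound relaxed to $(\log k)^9$, Theorem 4.3 also holds for learners that output an explicit mixture of Gaussians with arbitrary diagonal covariance matrices.*

**Remarks.** The obstacle is computational. A standard minimum-distance estimator over a net of $k$-atom priors reaches accuracy $\varepsilon$ from $\tilde O(kd/\varepsilon^2)$ agents.

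In the location setting, two known algorithms mark the limits of the theorem:

- At separation $(\log k)^{1/2+\eta}$, the means and weights can be recovered in polynomial time (Liu & Li, 2022). The exponent $1/2$ is thus sharp.
- For means in a ball of radius $O(\sqrt{\log k})$, the density can be learned in time $\mathrm{poly}(d,k,1/\varepsilon)$ (Diakonikolas & Kane, 2025, Theorem 1.2). This includes our instances, so their difficulty lies in representing the answer as a mixture.

The theorem also bounds excess risk. Under the logarithmic loss on an agent's data, the excess risk of $\hat G$ over the best prior is $\mathrm{KL}(P_{G^*}\|P_{\hat G})$. Since $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, no efficient learner can guarantee excess risk at most $(\log k)^{1-\eta}-1$. The single model $\mu=0$ already achieves $\frac12\log k$.

### 4.2 Hardness at High Accuracy

**Theorem 4.5.** *Consider the location setting, or the regression setting with any fixed $n\ge1$. Suppose a mixture learner has accuracy $1/k$ on all balanced $k$-populations in the unit ball of $\mathbb R^d$, for $d\le k$.*

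1. *If it runs in time $k^{O(1)}$, then $\mathsf{NP}=\mathsf{RP}$.*
2. *If it runs in time $k^{o(\log k/\log\log k)}$, then rETH is false.*

*Proof sketch.* We run the same reduction with $s=k^{-1/24}$. The smaller amplitude hides the proof from more samples, and the penalty remains detectable at accuracy $1/k$. See Appendix A.4. ∎

**Remarks.** In the location setting, Diakonikolas & Kane (2020) output a mixture of accuracy $1/k$ in time $k^{O(\log^2k)}$. Under rETH, the complexity of the task is therefore $k^{(\log k)^{\Theta(1)}}$. For regression with $n=1$, Cao et al. (2026) learn a sampler for the data in polynomial time. Part 1 rules out the same guarantee for a mixture of regressions with the true noise level, unless $\mathsf{NP}=\mathsf{RP}$.

### 4.3 Existence of Hidden Proofs

**Theorem 4.6.** *A $\gamma$-hidden proof system exists for every $\gamma\in(0,1)$.*

*Proof sketch.* We secret-share the witness so that the only nonlinear condition is coordinatewise squaring. We check the linear conditions while masking every intermediate value with duals of product codes. This gives hiding. Random low-degree extensions and a randomized vanishing test then create the gap. See Appendix B. ∎

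**Remarks.** Theorem 4.3 needs $\gamma$ to be arbitrarily small. Hiding from $k^C$ samples leads to $s=N^{-\Theta(C\gamma)}$, while detection requires $N^{1-5\gamma}s^{12}\gg1$.

## 5 Conclusion

Under rETH, extra models cannot replace separation. Below separation $(\log k)^{1/2-\eta}$, no efficient algorithm can guarantee a mixture with even constant overlap with the population. A general polynomial-time guarantee must restrict the population or change the form of the output.

Our bounds concern the fit to the data distribution. We do not prove a lower bound on squared prediction error or on the fairness score of Chu et al. Outputs with unrestricted full covariance matrices are also not covered.

## Appendix A: Hardness Proofs

### A.1 Key Lemmas

Fix a $\gamma$-hidden proof system and let $N$ be large. Put $d=2D$. Given integers $m\in[3,\Gamma]$ and $\Lambda\ge ed/m$, set

$$\delta=\Lambda^{-m},\qquad k=\Lambda^{6m}.$$

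In every application, $k\to\infty$ and $\log k=o(N)$.

Suppose $\varphi$ is satisfiable. Let $\bar{\mathcal D}$ be the following distribution on $\{\pm1\}^d$. With probability $\delta$ it is uniform. Otherwise it is a draw from $\mathcal D$ followed by $D$ independent uniform bits.

**Lemma A.1 (Few clusters).** *There are $x_1,\dots,x_k\in\{\pm1\}^d$ at pairwise Hamming distance at least $D/4$, and weights $a_j\in[1/(2k),2/k]$, that have the same marginals as $\bar{\mathcal D}$ on every $m$ coordinates.*

For $s\in(0,1)$, let $G^*$ put weight $a_j$ on $sx_j$. Its atoms have norm $s\sqrt d$ and separation at least $s\sqrt D$. Because $m\ge3$, each clause is violated with probability at most $\delta$. Hence

$$\sum_j a_j\cdot\#\{\text{clauses violated by }x_j\}\le\delta|\psi|. \tag{1}$$

The reduction never needs to compute $G^*$.

**Lemma A.2 (Simulation).** *From $\varphi$ alone, one can efficiently sample a location agent from $P_{G^*}$ with total variation error at most $(\Lambda s)^m$. For any $K>0$, one can sample a regression agent for the models $sx_j/K$ with additional error $\Pr(\|X\|_{\rm op}>K)$.*

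**Lemma A.3 (Detection).** *For each fixed $\tau>0$, there is a function $S:\mathbb R^d\to\mathbb R$ with $|S|=O(|\psi|s^{-6})$ and $\mathbb E_{z\sim\mathcal N(\theta,\tau^2I)}S(z)=f(\theta)$ for every $\theta$. Under any product distribution,*

$$\Pr\big(|S-\mathbb ES|\ge\Gamma/8\big)\le\beta:=2\exp(-c_\tau N^{1-5\gamma}s^{12}).$$

### A.2 Completing the Proof of Theorem 4.3

Suppose a learner runs in time $k^C$, with $C\ge1$. Choose

$$m=\lfloor\Gamma\rfloor,\qquad\Lambda=\lceil N^{3\gamma}\rceil,\qquad s=\Lambda^{-6C-2}.$$

Then $\Lambda\ge ed/m$, and $\Gamma\le\log k=O(N^{1-\gamma}\log N)=o(N)$. Also $s^2d\le\Gamma\le\log k$. Since $s=N^{-\Theta(C\gamma)}$, we can fix $\gamma<1/10$, depending on $C$ and $\eta$, so that for large $N$

$$d\le(\log k)^{1+\eta},\qquad \tfrac12s\sqrt D\ge(\log k)^{1/2-\eta},\qquad\beta\le e^{-2(\log k)^{1-\eta}},\qquad s^{-6}\le N.$$

Algorithm 1 runs in time $k^{O(1)}=2^{o(N)}$. It remains to show that it accepts a satisfiable $\varphi$ with constant probability.

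**Location.** The population $G^*$ satisfies Assumption 4.2. Each simulated agent has error $(\Lambda s)^m=k^{-C-1/6}$, and the learner uses at most $k^C$ agents. With probability $2/3-o(1)$, it therefore returns a prior $\hat G$ of the promised accuracy.

Call $\theta$ *certifying* if $f(\theta)<\Gamma/2$, and let $\pi$ be the mass of such models under $\hat G$. Take $\tau=1$ in Lemma A.3. By (1), all but $\delta|\psi|$ of the mass of $G^*$ has $f=0$. Thus

$$e^{-(\log k)^{1-\eta}}\le1-\mathrm{TV}(P_{G^*},P_{\hat G})\le P_{G^*}(S>\Gamma/4)+P_{\hat G}(S\le\Gamma/4)\le\delta|\psi|+2\beta+\pi. \tag{2}$$

Both $\delta|\psi|\le k^{-1/6}N^{1+\gamma}$ and $\beta$ are negligible compared with the left side, so $\pi\ge1/k$. One of the $k^2$ draws is then certifying with probability $1-o(1)$. Repeating the algorithm a constant number of times contradicts rETH.

**Regression.** Set $K=2\sqrt n$ and write $\theta=K\mu$ for every model, including in Algorithm 1. The models $sx_j/K$ satisfy Assumption 4.2.

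With probability at least $1-2e^{-u^2/2}$, all singular values of $X$ lie within $\sqrt d+u$ of $\sqrt n$ (Davidson & Szarek, 2001). For $n=4d$, they therefore lie in $[\sqrt n/4,2\sqrt n]$ except with probability $2e^{-d/8}=k^{-\omega(1)}$. The additional error in Lemma A.2 is negligible.

For such $X$, the least-squares estimate multiplied by $K$ has law $\mathcal N(\theta,K^2(X^\top X)^{-1})$. Its covariance is at most $64I$. Adding Gaussian noise with the complementary covariance gives $\mathcal N(\theta,64I)$. Apply Lemma A.3 with $\tau=8$ to this statistic. Then (2) holds with an extra term $4e^{-d/8}$, and the conclusion follows as before. ∎

### A.3 Proof of Corollary 4.4

Keep the parameters of A.2. Put $\zeta=N^{-3}$ and $b=2N^7$. Replace each coordinate $\theta_v$ by a block of $b$ copies of $\theta_v/\sqrt b$. This is an isometry into dimension $bd\le(\log k)^9$. We simulate a sample by embedding an old sample and adding standard Gaussian noise on the orthogonal complement.

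Let $\bar z_v$ be the sum of block $v$ divided by $\sqrt b$. Under the true population, $\bar z$ has the old law $P_{G^*}$. Under one output component, the $\bar z_v$ are independent Gaussians. Call the component *narrow* if one of their variances is below $1-\zeta$.

For a narrow component, pair the coordinates in such a block and take the $N^7$ differences, divided by $\sqrt2$. Under the true population, these are independent standard Gaussians. Under the component, they are independent Gaussians whose variances $\nu_i$ average less than $1-\zeta$. By Cauchy–Schwarz,

$$\sum_i(1-\nu_i)_+^2\ge\zeta^2N^7=N.$$

The Hellinger affinity between $\mathcal N(0,1)$ and any Gaussian of variance $\nu$ is at most

$$\Big(\frac{2\sqrt\nu}{1+\nu}\Big)^{1/2}\le e^{-(1-\nu)_+^2/16}.$$

The overlap $\int\min(P,Q)$ is subadditive in $Q$, cannot decrease when we pass to a statistic, and is at most the affinity. All narrow components together thus contribute at most $k^Ce^{-N/16}$ to $1-\mathrm{TV}$.

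Under every other component, $\bar z$ is an efficiently samplable mixture of laws $\mathcal N(\theta,(1-\zeta)I)$. Algorithm 1 draws $\theta$ from these mixtures and discards draws of narrow components. By the formula for $S$ in A.5, changing the variance from $1$ to $1-\zeta$ changes its mean by $O(\zeta|\psi|s^{-6})=o(1)$. Hence (2) holds with the negligible extra term $k^Ce^{-N/16}$. ∎

### A.4 Completing the Proof of Theorem 4.5

Take $\gamma=1/10$, $\Lambda=N^2$ and $m_0\le m\le N^{1/3}$, where $m_0\ge8$ is a large absolute constant. Then $k=N^{12m}$. Set $s=k^{-1/24}=\Lambda^{-m/4}$, and take $K=d$ in the regression setting. The true models lie in the unit ball.

The simulation error per agent is at most $(\Lambda s)^m+e^{-d}\le k^{-m/48}+e^{-d}$. We can therefore simulate $k^{m/50}$ agents with total error $o(1)$.

We claim that there is a statistic $S$ with the following properties:

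- its mean is nonnegative under every model and at least $1$ under every non-certifying model;
- its mean under the true population is at most $1/4$;
- its second moment under every model is at most $V=N^{O(1)}s^{-12}$, with an absolute exponent.

In the location setting, use Lemma A.3. The second property follows from (1), since on the cube each violated clause contributes at most $64$ to the penalty.

In the regression setting, put $\rho=s/d$. Use $\mathrm{pen}(\mu/\rho)$ in place of $f$, both in Algorithm 1 and in the definition of a certifying model. Define

$$F(\mu)=\mathrm{pen}(\mu/\rho)\,e^{-\|\mu\|^2/2}+5\big(e^{-\|\mu\|^2/2}-e^{-\rho^2d/2}\big)^2.$$

For a non-certifying model, the first term is at least $1$ if $\|\mu\|\le2$, and the second is at least $1$ otherwise. The second term vanishes on the true models, so (1) bounds the true mean of $F$ by $1/4$.

For the agent's first sample $(x,y)$ and the Hermite polynomials $\mathrm{He}_\alpha$, Gaussian integration by parts gives

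$$\mathbb E_\mu\big[e^{\mathrm i\omega y}\,\mathrm{He}_\alpha(x)\big]=(\mathrm i\omega)^{|\alpha|}\mu^\alpha e^{-\omega^2(1+\|\mu\|^2)/2}.$$

Hence $F(\mu)$ is the mean of a combination of $N^{O(1)}$ such statistics, with $\omega\in\{0,1,\sqrt2\}$, $|\alpha|\le6$, and coefficients of size at most $N^{O(1)}s^{-6}$. Let $S$ be its real part. The second-moment bound holds because $x$ is standard Gaussian under every model. This proves the claim.

If $\hat G$ puts mass at most $1/2$ on certifying models, the two means of $S$ differ by at least $1/4$. Cauchy–Schwarz gives $(1/4)^2\le4V\cdot\mathrm{TV}$. Thus $\mathrm{TV}\ge k^{-1/2}N^{-O(1)}>1/k$ for $m_0$ large. An accurate output therefore has certifying mass above $1/2$, and Algorithm 1 succeeds.

For part 1, given running time $k^C$, take a constant $m\ge\max(m_0,50C)$. The reduction runs in polynomial time with one-sided error.

For part 2, take $m=\lfloor N^{1/3}\rfloor=\Theta(\log k/\log\log k)$. The learner's time is eventually below $k^{m/50}$. The reduction takes time $2^{O(m^2\log N)}=2^{o(N)}$. ∎

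### A.5 Deferred Proofs of Key Lemmas

**Lemma A.1.** *Proof.* Let $\chi(x)$ list the multilinear monomials of degree at most $m$, starting with the constant $1$. Its length is at most $(ed/m)^m\le J:=\Lambda^m$. The uniform part of $\bar{\mathcal D}$ gives $\Sigma:=\mathbb E\chi\chi^\top\succeq I/J$.

Draw $k=J^6$ independent points from $\bar{\mathcal D}$, and let $\hat\Sigma$ be their empirical version of $\Sigma$. Since $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le J^2/k$, we have $\|\hat\Sigma-\Sigma\|_F\le2/J^2$ with probability at least $3/4$. On this event $\hat\Sigma\succeq I/(2J)$. Define

$$a_j=\frac1k\Big(1+\chi(x_j)^\top\hat\Sigma^{-1}(\Sigma-\hat\Sigma)e_1\Big).$$

Then $\sum_ja_j\chi(x_j)=\Sigma e_1=\mathbb E\chi$. So the weights sum to one and match all the required marginals. Moreover,

$$|ka_j-1|\le\sqrt J\cdot2J\cdot2/J^2\le1/2.$$

The last $D$ bits of each point are uniform. By Hoeffding's inequality, some pair is at distance below $D/4$ with probability at most $k^2e^{-D/8}=o(1)$. ∎

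**Lemma A.2.** *Proof.* Let $\epsilon_0=\mathrm{TV}(\mathcal N(s,1),\mathcal N(-s,1))\le s$. Splitting off the minimum of the two densities gives

$$\mathcal N(\pm s,1)=(1-\epsilon_0)\nu_0+\epsilon_0\nu_\pm .$$

We can therefore sample $P_{G^*}$ as follows. Put each coordinate in a set $Y$ independently with probability $\epsilon_0$. Draw the bits $x_Y$ from their marginal. Draw $z_v$ from $\nu_{x_v}$ for $v\in Y$, and from $\nu_0$ otherwise.

If $|Y|\le m$, the marginal is that of $\bar{\mathcal D}$, which the simulator lets us sample. The remaining case has probability at most $\binom dm s^m\le(\Lambda s)^m$.

For regression, draw $X$ independently. If $\|X\|_{\rm op}\le K$, output

$$y=Xz/K+(I-XX^\top/K^2)^{1/2}\xi,\qquad\xi\sim\mathcal N(0,I_n).$$

When $z\sim\mathcal N(\theta,I)$, this has conditional law $\mathcal N(X\theta/K,I_n)$. ∎

**Lemma A.3.** *Proof.* For $\sigma=\pm1$, put

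$$u_\sigma(z)=1-\frac{2\sigma e^{\tau^2/2}\sin z}{\sin s}+\frac{1-e^{2\tau^2}\cos2z}{2\sin^2s}.$$

Then $|u_\sigma|=O(s^{-2})$, and its mean under $\mathcal N(\theta,\tau^2)$ is $(1-\sigma\sin\theta/\sin s)^2$. Let

$$S(z)=\sum_{c\in\psi}\prod_{v\in c}u_{\sigma_{c,v}}(z_v).$$

Independence gives $\mathbb ES=f(\theta)$. The function depends on at most $N^{1+\gamma}$ coordinates, and changing one changes it by $O(N^\gamma s^{-6})$. McDiarmid's inequality gives the tail bound. ∎

## Appendix B: Construction of Hidden Proofs

### B.1 Key Lemmas

Fix an integer $t\ge6$ with $4/(t-1)<\gamma$. Implied constants in this appendix depend only on $t$. Set

$$g=\lceil(5N)^{1/(t-1)}\rceil,\qquad h=8g,\qquad r=t(2t+1),\qquad q=2(r+1)h.$$

Let $\mathbb F$ be a prime field of size $p\in[34tq,68tq]$, and fix sets $H\subset L\subset\mathbb F$ of sizes $h$ and $q$. Then $h,q,p=\Theta(g)$ and $g^{t-1}=\Theta(N)$.

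For $\Omega\subseteq\mathbb F$, a *table* on $\Omega^t$ is a function $\Omega^t\to\mathbb F$. An *axis-$i$ line* is obtained by fixing all coordinates except the $i$th. All lines below are of this kind. We write $x^{i\leftarrow b}$ for $x$ with its $i$th coordinate replaced by $b$.

Let $\mathcal P(\Delta)$ denote the polynomials of degree less than $\Delta$ in each variable. We use three standard facts.

- **(F1)** Every table on $\Omega^t$ has a unique interpolant in $\mathcal P(|\Omega|)$.
- **(F2)** If $\Delta\le|\Omega|/2$, a nonzero element of $\mathcal P(\Delta)$ is nonzero at more than $(|\Omega|/2)^t$ points of $\Omega^t$.
- **(F3)** Let $Z(x)=\prod_{b\in L}(x-b)$. By repeated division, an element of $\mathcal P(\Delta)$ that vanishes on $L^t$ equals $\sum_lZ(x_l)Q_l$ for some $Q_l\in\mathcal P(\Delta)$.

A *line system* has $O(1)$ unknown tables and $O(1)$ rules. Each rule has an axis $i$. For every point $x$, it requires the vanishing of a given polynomial of degree at most two in the table entries on the axis-$i$ line through $x$.

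Random tables are *$m$-simulatable* if a polynomial-time algorithm with access to uniform field elements, given $\varphi$ and at most $m$ points, samples the joint law of all entries at those points.

**Lemma B.1 (Closure).** *For every set $\mathcal B$ of lines in $\Omega^t$, one can compute in polynomial time a set $\mathrm{cl}(\mathcal B)$ of $O(|\Omega|^2|\mathcal B|)$ points that contains these lines and has the following property. For any $\Delta\le|\Omega|/2$, a table of degree less than $\Delta$ on every line not in $\mathcal B$ agrees outside $\mathrm{cl}(\mathcal B)$ with an element of $\mathcal P(\Delta)$.*

**Lemma B.2 (Hiding).** *One can construct in polynomial time a line system on $L^t$ that is solvable exactly when $\varphi$ is satisfiable. In that case, it has a $c_1g^{t-3}$-simulatable random solution, for a constant $c_1>0$.*

**Lemma B.3 (Gap).** *One can construct in polynomial time one test for each line of $\mathbb F^t$. Each test reads $O(1)$ tables on its line and has a Boolean circuit of size $O(p^4)$. For a constant $c_2>0$:*

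1. *If $\varphi$ is unsatisfiable, any tables fail at least $c_2g^{t-3}$ tests.*
2. *If $\varphi$ is satisfiable, there are $c_2g^{t-4}$-simulatable random tables that pass every test.*

### B.2 Completing the Proof of Theorem 4.6

Encode the table entries in Lemma B.3 by bits, read modulo $p$. Give each gate of each test its own variable. Express the gates and the accepting outputs by clauses of width at most three.

The resulting formula has at least $p^t\ge N$ variables, and $O(p^{t+3})=O(Ng^4)$ variables and clauses. Each variable occurs in $O(g^4)$ clauses.

Each failed test forces a violation among its own clauses. This gives a gap of order $g^{t-3}=\Theta(N/g^2)$.

In the satisfiable case, give every gate its true value. Each variable is then determined by the entries at $p$ points. So we can simulate any set of variables of size up to $c_2g^{t-4}/p=\Theta(N/g^4)$.

Since $g^4=o(N^\gamma)$, all requirements of Definition 3.2 hold for large $N$. ∎

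### B.3 Deferred Proofs of Key Lemmas

**Lemma B.1.** *Proof.* This is an erasure version of the product-code argument of Ben-Sasson & Sudan (2006) and Viderman (2015). Put $\ell=|\Omega|$.

A *$j$-flat* is a set obtained by fixing all but $j$ coordinates. A 2-flat is *bad* if it contains a line of $\mathcal B$. For $j\ge3$, a $j$-flat is bad if it contains at least $\ell/8$ bad $(j-1)$-flats. All other flats are *good*. Let $\mathrm{cl}(\mathcal B)$ be the union of the bad flats.

The numbers $n_j$ of bad $j$-flats satisfy $n_2\le t|\mathcal B|$ and $n_j\le8tn_{j-1}/\ell$. Hence $\sum_jn_j\ell^j=O(\ell^2|\mathcal B|)$.

We assign to each good flat $\Phi$ a polynomial $f_\Phi\in\mathcal P(\Delta)$ in its free coordinates. On a good 2-flat, all rows and columns have degree less than $\Delta$, so the table itself is such a polynomial. For $j\ge3$, we construct $f_\Phi$ inductively so that it restricts to $f_{\Phi'}$ on every good $(j-1)$-flat $\Phi'\subset\Phi$.

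First, the polynomials of two nonparallel good $(j-1)$-flats $\Phi',\Phi''\subset\Phi$ agree on the intersection. For $j=3$, both equal the table. For $j\ge4$, slice along a coordinate that is free in $\Phi'\cap\Phi''$. For more than $5\ell/8$ values $b$, the slices $\Phi_b,\Phi'_b,\Phi''_b$ are all good. By induction, both polynomials equal $f_{\Phi_b}$ on that slice of the intersection. They agree on at least $\Delta$ slices, hence on the whole intersection.

Now choose $\Delta$ parallel good $(j-1)$-flats in $\Phi$ and interpolate their polynomials to define $f_\Phi$. On a good $(j-1)$-flat in another direction, $f_\Phi$ has the required values on $\Delta$ slices, hence everywhere. Using $\Delta$ parallel flats of this second kind handles the remaining good flats in the first direction.

A point outside $\mathrm{cl}(\mathcal B)$ lies in a chain of good flats from a plane up to $\Omega^t$. The table therefore equals $f_{\Omega^t}$ there. ∎

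**Lemma B.2.** *Proof.*

*Step 1: a Boolean linear system.* Give each occurrence of a variable in $\varphi$ its own unknown, and link the copies by chains of equalities. For each clause, require that the sum of its literals equal one plus two slack bits. This gives a system $Ea=c_0$ over $\mathbb F$ that has a $0/1$ solution exactly when $\varphi$ is satisfiable. The matrix has at most $5N\le g^{t-1}$ rows and columns, each with at most five nonzero entries.

*Step 2: sharing the witness.* Fix disjoint $I,I'\subset\mathbb F$ of sizes $g$ and $4g$. To *share* a vector on $I$, choose a uniform polynomial of degree less than $2g$ that extends it, and evaluate on $I'$. Any $g$ shares are jointly uniform. To *decode* a vector on $I'$, interpolate with degree less than $4g$ and evaluate on $I$.

Pad $a$ to an array on $I^{t-1}$. Share every axis-1 line, then every axis-2 line of the result, and so on, always with fresh randomness. Call the final array $v$. Let $\mathrm{Dec}$ decode the axes in reverse order.

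With $j$ axes, any set of fewer than $(g+1)^j$ entries has a law that does not depend on the message. To see this by induction, slice along the first axis. The slices are shared independently after the first stage, and at most $g$ of them contain $(g+1)^{j-1}$ or more chosen entries. The messages of those slices are jointly uniform. In every other slice, the law of the chosen entries does not depend on its message. Thus any $g^{t-1}$ entries of $v$ can be simulated by sharing the zero array.

Impose the following linear conditions on a pair $u=(v,w)$:

- every line decoded during the computation of $\mathrm{Dec}\,v$ has degree less than $2g$;
- $\mathrm{Dec}\,w=\mathrm{Dec}\,v$;
- $E\,\mathrm{Dec}\,v=c_0$.

Also require $w=v^2$ entrywise. Under the first condition, squaring commutes with every decoding stage. The second condition then says that $\mathrm{Dec}\,v$ is Boolean. So these conditions are solvable exactly when $\varphi$ is satisfiable, and every sharing of a witness gives a solution.

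Write the linear conditions as $Bu=c$. The matrix $B$ is a product of $t$ matrices. Each of the first $t-1$ decodes one axis of $v$ and $w$, computes the $2g$ high coefficients of each line of $v$, and carries earlier coefficients forward. The last applies $E$ and takes the difference of the decoded arrays. Each factor has at most $h^{t-1}$ rows and columns, with at most $h$ nonzero entries in each.

*Step 3: routing.* An *axis map* is a linear map on tables that acts separately on the lines in one direction.

Every permutation of $H^t$ is a product of $2t-1$ axis maps, by the classical Beneš argument. The permutation defines an $h$-regular bipartite multigraph from source axis-$t$ lines to target axis-$t$ lines. Properly color its edges with the elements of $H$. Move each entry along its line to the hyperplane of its color, recurse within the hyperplanes, and finish along axis $t$.

Store vectors in one hyperplane orthogonal to axis $t$. Each factor of $B$ is then a product of $2t+1$ axis maps. First write the products of an entry with its column's nonzero coefficients along its axis-$t$ line, padded with zeros. Then route these products to the lines of their rows, and sum along each line.

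We may thus regard $u$ and $c$ as tables on $H^t$ and write $B=B_r\cdots B_1$ with axis maps $B_j$. Store each entry of $w$ on the same axis-1 line as the matching entry of $v$, so that squaring is a rule. In the honest table $u$, unused entries are zero.

*Step 4: masking the linear computation.* Put $\Delta_j=(r+1-j)h\le q/2$ for $0\le j\le r$. If $B_j$ has axis $i$, its transpose has the form

$$(B_j^\top f)(x)=\sum_{b\in H}\beta_b(x)f(x^{i\leftarrow b}).$$

Replace each $\beta_b$ by its interpolant in $\mathcal P(h)$. The same formula then defines an axis map $T_j$ on $L^t$, with

$$T_j\mathcal P(\Delta_j)\subseteq\mathcal P(\Delta_{j-1}),\qquad (T_jf)|_{H^t}=B_j^\top(f|_{H^t}). \tag{3}$$

Extend $c$ by zero to $L^t$. The line system has tables $u$, $y_j$ and $z_{j,i}$, for $0\le j\le r$ and $1\le i\le t$. It requires that $u$ vanish outside $H^t$ and obey the squaring rule, and that

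$$y_0=u+\sum_iz_{0,i},\qquad y_j=T_j^\top y_{j-1}+\sum_iz_{j,i}\quad(j\ge1),\qquad y_r=c. \tag{4}$$

It also requires every axis-$i$ line of $z_{j,i}$ to be orthogonal to all univariate polynomials of degree less than $\Delta_j$.

In any solution, $z_{j,i}\perp\mathcal P(\Delta_j)$. For every $f\in\mathcal P(h)$, (3) and (4) give

$$\langle c,f\rangle=\langle u,T_1\cdots T_rf\rangle=\langle Bu,f|_{H^t}\rangle.$$

By (F1), $Bu=c$. Conversely, if $Bu=c$, then $z=0$ and $y_j=B_j\cdots B_1u$ solve (4).

The random solution takes $u=(v,v^2)$ for a random sharing $v$ of a fixed witness. It then chooses $(y,z)$ uniformly from the affine space of valid completions.

*Step 5: simulation.* Let $Y\subseteq L^t$ have size at most $c_1g^{t-3}$. Let $\mathcal B$ be the set of lines meeting $Y$, and put $Y'=\mathrm{cl}(\mathcal B)\supseteq Y$. For small $c_1$, we have $|Y'|\le g^{t-1}$ and $q|Y'|\le(q/2)^t$.

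*Claim.* Suppose $u$ is supported on $H^t$, vanishes on $Y'$, and satisfies $Bu=0$. Then (4) with $c=0$ has a solution $(y,z)$ that meets the orthogonality requirements and vanishes on $Y$.

To prove this, fix $y_r=0$. Restrict the other $y_j$ to vanish on $Y$. Restrict $z_{j,i}$ to meet its orthogonality requirement and to vanish on the axis-$i$ lines of $\mathcal B$. By linear duality, it suffices to show that $\langle\lambda_0,u\rangle=0$ whenever multipliers $\lambda_0,\dots,\lambda_r$ for the remaining equations in (4) annihilate all these unknowns. Such multipliers have two properties:

- $\lambda_j$ has degree less than $\Delta_j$ on every line not in $\mathcal B$;
- $\lambda_{j-1}=T_j\lambda_j$ outside $Y$, for $1\le j\le r$.

By Lemma B.1, $\lambda_j$ equals some $f_j\in\mathcal P(\Delta_j)$ outside $Y'$. The polynomial $f_{j-1}-T_jf_j\in\mathcal P(\Delta_{j-1})$ vanishes on every line in the direction of $T_j$ that misses $Y'$. It is nonzero at no more than $q|Y'|$ points, so it is zero by (F2). Therefore

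$$\langle\lambda_0,u\rangle=\langle f_0,u\rangle=\langle T_1\cdots T_rf_r,u\rangle=\langle f_r|_{H^t},Bu\rangle=0.$$

This proves the claim.

Now suppose two solutions of $Bu=c$ agree on $Y'$. By the claim, their spaces of completions differ by a translation that vanishes on $Y$. The law of the entries on $Y$ thus depends only on $u|_{Y'}$.

The simulator samples $u|_{Y'}$ using Step 2. It finds any solution of the linear system $Bu=c$ with those values, ignoring the squaring rule. One exists because the sampled values are possible for the true $u$. It then samples a uniform completion and reports the entries on $Y$. ∎

**Lemma B.3.** *Proof.* Let $a=(a_j)$ denote the tables of the line system in Lemma B.2. For a rule $R$ with axis $i$, interpolate its coefficients, as functions of $x$, in $\mathcal P(q)$. Given tables $A_j$ on $\mathbb F^t$, let $C_R(x)$ be the resulting quadratic expression in the entries $A_j(x^{i\leftarrow b})$, $b\in L$.

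*Tests.* The new tables are the $A_j$, together with $Q_{R,1},\dots,Q_{R,t}$ for each rule. The test of an axis-$i$ line checks that all tables have degree less than $8tq$ on it. For each rule $R$ with axis $i$, it also checks at every point of the line that

$$C_R(x)=\sum_{l=1}^tZ(x_l)Q_{R,l}(x). \tag{5}$$

This reads only entries on the line and takes $O(p^3)$ field operations, so a circuit of size $O(p^4)$ suffices.

*Soundness.* Let $\mathcal B$ be the set of failed lines. If $|\mathcal B|<c_2g^{t-3}$ for small $c_2$, then $p\,|\mathrm{cl}(\mathcal B)|\le(p/2)^t$. Replace each table by the polynomial in $\mathcal P(8tq)$ given by Lemma B.1.

The difference of the two sides of (5) now lies in $\mathcal P(17tq)$, and $17tq\le p/2$. It vanishes on every axis-$i$ line that misses $\mathrm{cl}(\mathcal B)$, so it is zero by (F2). Every $C_R$ therefore vanishes on $L^t$. The line system is solvable, and $\varphi$ is satisfiable.

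*Random proof.* Draw $a$ from Lemma B.2. Independently choose each $A_j$ uniformly among the extensions of $a_j$ in $\mathcal P(3tq)$. Then $C_R\in\mathcal P(7tq)$ vanishes on $L^t$. For each rule, independently choose $(Q_{R,l})_l\in\mathcal P(8tq)^t$ uniformly subject to (5). Such a choice exists by (F3), and all tests pass.

*Multipliers.* Fix $Y\subseteq\mathbb F^t$. Let $Y_i$ be its projection that deletes coordinate $i$. Call $b\in L^{t-1}$, and the axis-$i$ line of $L^t$ above it, *exposed* if every $(t-1)$-variate polynomial in $\mathcal P(q)$ that vanishes on $Y_i$ also vanishes at $b$.

Evaluations at exposed points lie in the span of the evaluations at $Y_i$, and they are linearly independent by (F1). So at most $|Y|$ lines are exposed in each direction. The union $Y^*$ of all exposed lines has at most $tq|Y|$ points.

For each unexposed $b$, choose $m_b\in\mathcal P(q)$ that vanishes on $Y_i$ and has $m_b(b)=1$. Let $e_b\in\mathcal P(q)$ interpolate the indicator of $b$ on $L^{t-1}$. Define

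$$M_i=\sum_{b\text{ unexposed}}m_be_b\in\mathcal P(2q),\qquad M=\prod_iM_i\in\mathcal P(2tq).$$

The polynomial $M_i$ does not depend on $x_i$ and vanishes on $Y$. On $L^t$, it is $0$ on the exposed axis-$i$ lines and $1$ elsewhere.

*Simulator.* If $|Y|\le c_2g^{t-4}$ for small $c_2$, Lemma B.2 lets us sample $a|_{Y^*}$. Extend these values by zero to tables $a'$ on $L^t$. Choose uniform extensions $A'_j\in\mathcal P(3tq)$, and form $C'_R$ from them.

For a rule $R$ with axis $i$, let $V_R\in\mathcal P(q)$ interpolate $C'_R$ on $L^t$. It vanishes on the exposed axis-$i$ lines, because $a'=a$ there. Hence $C'_R-M_iV_R$ vanishes on $L^t$. Choose $(Q'_{R,l})_l\in\mathcal P(8tq)^t$ uniformly subject to

$$C'_R-M_iV_R=\sum_lZ(x_l)Q'_{R,l}, \tag{6}$$

and report $(A',Q')|_Y$. All of these steps take polynomial time.

*Correctness of the simulator.* Condition on $a$, and let $U_j\in\mathcal P(q)$ interpolate $a'_j-a_j$. It vanishes on $Y^*$, and $M=1$ on the rest of $L^t$. We may therefore couple the uniform extensions by

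$$A'_j=A_j+MU_j.$$

Under this coupling, $A'=A$ on $Y$.

Fix a rule $R$ with axis $i$. Since $M_i$ does not depend on $x_i$,

$$A'_j(x^{i\leftarrow b})-A_j(x^{i\leftarrow b})=M_i(x)\,G_{j,b}(x),\qquad G_{j,b}(x)=\Big(U_j\prod_{l\ne i}M_l\Big)(x^{i\leftarrow b}).$$

For $b\in L$, each $G_{j,b}$ vanishes on the exposed axis-$i$ lines. Expanding the quadratic rule gives $C'_R-C_R=M_iW_R$, where $W_R\in\mathcal P(7tq)$ is a sum of polynomial multiples of the $G_{j,b}$.

On the exposed axis-$i$ lines, $W_R=V_R=0$. On the rest of $L^t$, we have $M_i=1$ and $C_R=0$, so $W_R=C'_R=V_R$. By (F3), $W_R-V_R=\sum_lZ(x_l)S_l$ for some $S_l\in\mathcal P(7tq)$. Thus

$$C'_R-M_iV_R=C_R+\sum_lZ(x_l)\,M_iS_l,\qquad M_iS_l\in\mathcal P(8tq).$$

Given $A$, the translation $Q'_{R,l}=Q_{R,l}+M_iS_l$ is a bijection from the solutions of (5) to those of (6). It preserves the uniform distribution and changes no value on $Y$. Hence $(A',Q')|_Y$ and $(A,Q)|_Y$ have the same law. ∎
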